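\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Ld}{L_{\mathrm{def}}^{0-1}}
\allowdisplaybreaks

\title{\textbf{Learning a Complementary Predictor Before Its Rejector}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that shares its work with a human should be trained with the human's errors in mind. The standard guarantees learn it together with a rejector, and they need a number of expert predictions that is linear in the VC dimension of the rejector class. We ask how many are needed for the classifier alone, when it is judged together with its best rejector. For unrestricted rejectors, no finite sample closes the gap to joint learning. For every VC class with two members that differ on an infinite set, the minimax gap converges to exactly $1/8$ with two labels and to $1/6$ with more, against $1/4$ without expert predictions. With two labels and a known marginal on $D$ points, the learning curve is a staircase whose heights are errors of best polynomial approximation. Reaching gap $\epsilon$ then takes $D^{1-(c+o(1))\epsilon}$ expert predictions, where $c=2\sqrt2/\beta\approx10.1$ and $\beta$ is Bernstein's constant. This is polynomially fewer than the $\Omega(D)$ needed for the classifier-rejector pair.
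\end{abstract}

\section{Introduction}

How much must a classifier know about a human in order to complement them? In expert deferral, a rejector sends each input either to a classifier or to a human expert. Charusaie, Mozannar, Sontag and Samadi \cite{CMSS22} compared two ways of training such a system. \emph{Staged learning} fits the classifier to the labels and adds the rejector afterwards. \emph{Joint learning} fits the two together, so that a classifier can spend its limited capacity where the expert is weak. They studied the gap in loss between the two, and they pointed out the price of closing it. Joint learning needs expert predictions, and its guarantee asks for as many as it takes to learn the rejector.

The two components need not be built at the same time, however. The classifier is often trained once and frozen. The rejector can go on learning from deployment logs, or it can be the human, who decides case by case whether to rely on the model. It may also be much the richer component: in the model complexity experiment of \cite{CMSS22}, the rejector keeps the largest architecture while the classifier shrinks. We therefore ask \emph{whether the predictor has to pay for the rejector}. We keep the gap of \cite{CMSS22}, in which the second stage is solved exactly, and we give the first stage $n$ examples with expert predictions. The usual bound on this gap is of order $\sqrt{(d(\cH)+d(\cR))/n}$, where $d(\cH)$ and $d(\cR)$ are the VC dimensions of the classifier and rejector classes. It says nothing when $n<d(\cR)$, which is the regime we study. We obtain three groups of results.

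\begin{itemize}
\item \textbf{An irreducible gap.} With unrestricted rejectors, the minimax gap converges to a constant that does not depend on the classifier class. It is $1/8$ for two labels, $1/6$ for any larger number of labels, and $J/(4J+4)$ for two labels and $J$ experts (Section \ref{sec:irreducible}).
\item \textbf{The best reweighting.} Staged learning and joint empirical risk minimization are the two ends of a family of weighted classification problems, with worst-case gaps $1/2$ and $1/3$. Counting the expert's mistakes three times is optimal in this family and gives $1/4$ (Section \ref{sec:weights}).
\item \textbf{A staircase of sublinear sample complexities.} When the rejector is an arbitrary function on $D$ points and the marginal is known, the gap is asymptotically constant for $D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$. We identify its value for every $k$ and find its exact asymptotics. For some other rejector classes of VC dimension at most $D$, the first step lasts until $n$ is of order $D$ (Section \ref{sec:finite}).
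\end{itemize}

\section{Related Work}

Learning to defer was introduced in \cite{MPZ18}, and the staged approach appears in \cite{RBC19}. The generalization bounds of \cite{MS20,CMSS22,MLW23} concern the classifier-rejector pair and grow with the complexity of the rejector. The active scheme DoD of \cite{CMSS22} avoids this dependence in its number of queries, assuming realizability and that the expert's errors form a set from a known class. Work on two-stage surrogates \cite{MMMZ23} takes the classifier as given and learns the rejector, whereas we study the first stage.

The closest objective to ours is that of Okati, De and Gomez-Rodriguez \cite{ODG21}, who substitute the optimal triage rule into the loss and optimize the model that remains. A related team objective appears in \cite{BNK21}. These papers give optimization methods and do not determine the minimax sample complexity of their objectives. Other impossibility results concern predictors that must suit every deferral policy \cite{ARS24} and fixed rules for combining calibrated predictions \cite{PGK24}. To our knowledge, the minimax gap studied here has not been determined before.

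Our tools come largely from the estimation of nonsmooth functionals. The duality between polynomial approximation and priors with matching moments was used there in \cite{LNS99}, and Cai and Low \cite{CL11} found Bernstein's constant in a minimax risk. Lower bounds of order $D^{1-1/k}$ from the absence of $k$-fold collisions appear in \cite{RRSS09}. The rate $1/k$ for a population of coins tossed $k$ times each is due to \cite{TKV17}. Kong and Valiant \cite{KV18} showed that the accuracy of the best linear model can be estimated before that model can be learned. Randomizing to reduce regret about an unidentified quantity goes back at least to Manski \cite{Man07}, and we use a game between hypotheses in the manner of \cite{DHS15}. Our contribution is to combine these ideas into upper and lower bounds that meet exactly, simultaneously for all VC classes satisfying a mild assumption, and to solve the approximation problems that deferral gives rise to.

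\section{Problem Setting}

An instance $X\in\cX$, a label $Y\in\{0,\dots,K-1\}$ and an expert prediction $M$ have joint law $\mu$. A classifier $h$ and a rejector $r:\cX\to\{0,1\}$ incur the loss
\[
\Ld(h,r)=\E\big[\I_{h(X)\ne Y}\I_{r(X)=0}+\I_{M\ne Y}\I_{r(X)=1}\big].
\]
With $J$ experts, $M=(M_1,\dots,M_J)$, and $r(x)=l\ge1$ passes the decision to expert $l$. Outside Theorem \ref{thm:irreducible} and its proof, we take $K=2$ and $J=1$.

Let $\theta(x)$ be the conditional law of $(Y,M)$ given $X=x$, a point of a simplex $\Theta$. For $\theta\in\Theta$ put
\[
\eta_j=\Pr\nolimits_\theta(Y=j),\qquad a=\max_l\Pr\nolimits_\theta(M_l=Y),\qquad \phi_j(\theta)=\max\{\eta_j,a\}.
\]
The best rejector picks the most accurate party at each $x$. We define
\[
V(h)=\inf_r\Ld(h,r)=1-\E\,\phi_{h(X)}(\theta(X)),\qquad \gap(h)=V(h)-\inf_{h'\in\cH}V(h').
\]
No rejector, however it is trained later, can bring $h$ closer than $\gap(h)$ to the joint optimum.

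For $K=2$ let $g=\phi_1-\phi_0$, so that
\begin{equation}\label{eq:diff}
V(h)-V(h')=\E\big[(h'(X)-h(X))\,g(\theta(X))\big].
\end{equation}
If also $J=1$, write $\theta_{ym}=\Pr_\theta(Y=y,M=m)$ and $t_+=\max\{t,0\}$. Then
\begin{equation}\label{eq:g}
g=(g_1)_+-(g_0)_+,\qquad g_1=\theta_{10}-\theta_{00},\qquad g_0=\theta_{01}-\theta_{11}.
\end{equation}

A \emph{learner} is a randomized map from $n$ independent triples $(x_i,y_i,m_i)\sim\mu$ to a classifier $\hat h\in\cH$. It is \emph{blind} if it ignores the $m_i$. We adopt the usual measurability conventions and make one assumption throughout.

\begin{assumption}\label{as:main}
For each label $j$, the class $\{\I_{h=j}:h\in\cH\}$ has VC dimension at most $d<\infty$. Moreover, two members of $\cH$ disagree on an infinite set.
\end{assumption}

Halfspaces, decision trees of bounded size and ReLU networks of fixed architecture all qualify. So does the class of two constant classifiers on an infinite domain.

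\section{Learning with an Unrestricted Rejector}

\subsection{The Irreducible Gap}\label{sec:irreducible}

Let $\Delta(n)=\inf\sup_\mu\E\gap(\hat h)$, where the infimum is over learners. We only have to select a member of a VC class, so one might expect $\Delta(n)$ to vanish. It does not, and its limit does not depend on $\cH$.

\begin{theorem}\label{thm:irreducible}
There is a constant $C_K$, depending only on $K$, such that for every $n\ge1$
\[
\Delta^*\le\Delta(n)\le\Delta^*+C_K\sqrt{d/n},\qquad
\Delta^*=\begin{cases}\dfrac{J}{4(J+1)}&\text{if }K=2,\ J\ge1,\\[2mm] \dfrac16&\text{if }K\ge3,\ J=1.\end{cases}
\]
In particular, $\Delta^*=1/8$ for two labels and one expert. If only blind learners are allowed, the same bounds hold with $\Delta^*=1/4$, for all $K$ and $J$.
\end{theorem}

Appendix \ref{app:irreducible} contains the proof. A small example explains the value $1/8$. Let $\cH$ consist of the two constants, and let the expert say $0$ on one half of a large domain and $1$ on the other. Where the expert says $1$, the label is a fair coin. Where the expert says $0$, it is a fixed function of $x$, drawn at random. On the latter half, exactly one of the expert and the constant $1$ is right, and the best rejector knows which. Hence $V(1)=1/4$, while $V(0)\approx1/2$. Exchanging the roles of the halves exchanges these values. Until some instance is drawn twice, the two situations produce the same data. Every learner therefore loses about $1/4$ with probability about $1/2$.

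For the upper bound, we majorize the regret against each competitor by a quantity that is linear in $\theta$ and can therefore be estimated. A fixed point argument then gives a mixture of classifiers for which all these majorants are small.

Thus, with two labels, the predictions of one expert remove exactly half of the blind gap, and those of $J$ experts remove a fraction $1/(J+1)$ of it. The theorem concerns guarantees that are uniform in $\mu$. It does not exclude consistency for each fixed distribution.

\subsection{Reweighting the First Stage}\label{sec:weights}

A convenient first stage solves a single weighted classification problem. For $\alpha\in[0,1]$, let $h_\alpha$ be a minimizer over $\cH$ of
\[
\Pr(h(X)\ne Y,\ M\ne Y)+\alpha\Pr(h(X)\ne Y,\ M=Y).
\]
The same weight appears in the surrogate $L_{CE}^\alpha$ of \cite{MS20}, and \cite{CMSS22} tune it on validation data. Staged learning is the case $\alpha=1$. Joint empirical risk minimization is the empirical version of $\alpha=0$ whenever the rejector class shatters the sample, since an example is then lost only if both parties err on it. The same is true of the empirical objective of \cite{ODG21} for the $0$--$1$ loss, with no triage budget and one prediction per example.

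\begin{proposition}\label{prop:weights}
The supremum of $\gap(h_\alpha)$ over classes and distributions equals
\[
\max\Big\{\frac{\alpha}{1+\alpha},\ \frac{1-\alpha}{3-\alpha}\Big\}.
\]
This is $1/2$ at $\alpha=1$ and $1/3$ at $\alpha=0$. Its minimum is $1/4$, attained only at $\alpha=1/3$.
\end{proposition}

The proof is in Appendix \ref{app:weights}. By the example above, no learner can guarantee less than $1/4$ with high probability for all classes. The further factor of two in Theorem \ref{thm:irreducible} comes from randomization.

The obstruction requires both the label and the expert's correctness to be random at the same instance. If at each $x$ one of the two is deterministic, then \eqref{eq:g} gives $g=\theta_{10}-\theta_{01}$, and $\alpha=0$ has gap zero. Each of the two assumptions made for active learning in \cite{CMSS22} implies this condition.

\section{Rejectors of Finite Capacity}\label{sec:finite}

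\subsection{A Staircase Learning Curve}

Now suppose that the marginal $\mu_X$ is supported on at most $D$ points. The rejectors on the support form a class of VC dimension at most $D$. As in \cite{CMSS22}, we regard expert predictions as scarce and other data as plentiful. Let $\Delta^X(n,D)$ be the minimax expected gap over these distributions when the learner is also given $\mu_X$. Let $\Delta^{XY}(n,D)$ be the same quantity when it is given the law $\mu_{XY}$ of $(X,Y)$.

In both cases, learning the \emph{pair} takes $\Omega(D)$ examples. Indeed, let $\mu_X$ be uniform and $Y$ a fair coin, and let the expert be always right or always wrong at each point, independently and with equal probability. At an unseen point, any decision has expected loss $1/2$, against $1/4$ for the optimum. The expected excess loss is therefore at least $(1-n/D)/4$.

The predictor behaves differently. Let $\mathcal P_k$ be the polynomials in $\theta$ of total degree at most $k$, let $\Theta_\eta=\{\theta\in\Theta:\eta_1=\eta\}$, and define
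\[
E_k^X=\min_{p\in\mathcal P_k}\max_{\Theta}|g-p|,\qquad
E_k^{XY}=\sup_{\eta\in[0,1]}\ \min_{p\in\mathcal P_k}\max_{\Theta_\eta}|g-p|.
\]
A statement without superscripts holds for both kinds of side information.

\begin{theorem}\label{thm:stairs}
For all $k,n,D\ge1$ and $t\in(0,1)$,
\[
\frac{E_k}{2}-\frac{n^{k+1}}{D^k}-C\sqrt{\frac dD}\ \le\ \Delta(n,D)\ \le\ \frac{E_k}{2}+t+C_k\sqrt{\frac dn+\frac{d\,(D/t)^{k-1}}{n^k}},
\]
where $C$ is absolute and $C_k$ depends only on $k$. In particular, for fixed $\cH$,
\[
\Delta(n,D)\to E_k/2\qquad\text{whenever}\qquad D^{1-1/k}\ll n\ll D^{1-1/(k+1)}.
\]
\end{theorem}

We prove this in Appendix \ref{app:stairs}. Under the uniform marginal, almost all points are unseen in this range, many are seen $k$ times, and with high probability none is seen more often. The points seen $k$ times determine the correlation of every $h\in\cH$ with every polynomial of degree $k$ in $\theta$. The sample carries no further information about the distribution of $\theta$.

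\subsection{Heights of the Steps}

Let $\beta_N$ be the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $N$. Bernstein \cite{Ber14} proved that $N\beta_N$ converges to a positive constant $\beta$, whose value is $0.28016\ldots$ \cite{VC85}.

\begin{theorem}\label{thm:heights}
We have
\[
E_1^X=\frac14,\qquad E_2^X=\frac{\sqrt2-1}{4},\qquad \lim_{k\to\infty}kE_k^X=\frac{\beta}{\sqrt2}.
\]
Moreover, $E_1^{XY}=E_2^{XY}=\frac32-\sqrt2$, and $\beta_k/6\le E_k^{XY}\le E_k^X$ for all $k\ge1$.
\end{theorem}

Appendix \ref{app:heights} gives the proof. The limit does not come from a single kink of $g$: the edge $M=0$ of the simplex, for example, yields only $\beta/2$. The hardest place is the center of the simplex, where the two kinks in \eqref{eq:g} cross and their errors add. Table \ref{tab:stairs} collects the resulting gaps.

\begin{table}[h]
\centering
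\begin{tabular}{lll}
\toprule
Expert predictions & Gap given $\mu_X$ & Gap given $\mu_{XY}$\\
\midrule
$1\ll n\ll D^{1/2}$ & $1/8$ & $(3-2\sqrt2)/4\approx0.043$\\
$D^{1/2}\ll n\ll D^{2/3}$ & $(\sqrt2-1)/8\approx0.052$ & $(3-2\sqrt2)/4$\\
$D^{1-1/k}\ll n\ll D^{1-1/(k+1)}$ & $(1+o_k(1))\,\beta/(2\sqrt2\,k)$ & $\Theta(1/k)$\\
\bottomrule
\end{tabular}
\caption{Limits of the minimax gap, for every class that satisfies Assumption \ref{as:main}.}
\label{tab:stairs}
\end{table}

\begin{corollary}\label{cor:sample}
Fix $\epsilon\in(0,E_1/2)$ outside the sequence $(E_j/2)_j$, and let $k$ be the least integer with $E_k/2<\epsilon$. As $D\to\infty$, the least $n$ with $\Delta(n,D)\le\epsilon$ is of exact order $D^{1-1/k}$, with constants depending on $\epsilon$ and $d$. As $\epsilon\to0$, the exponent is
\[
1-\Big(\frac{2\sqrt2}{\beta}+o(1)\Big)\epsilon\quad\text{given }\mu_X,\qquad\text{and}\qquad 1-\Theta(\epsilon)\quad\text{given }\mu_{XY}.
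\]
\end{corollary}

\begin{proof}
Use the upper bound of Theorem \ref{thm:stairs} with $t=(\epsilon-E_k/2)/2$, and the lower bound with $k-1$ in place of $k$. The exponents follow from $E_k<2\epsilon<E_{k-1}$ and Theorem \ref{thm:heights}.
\end{proof}

\subsection{Other Rejector Classes}

For any rejector class $\cR$ of VC dimension $D$, uniform convergence \cite{MS20} shows that $O((d+D)/\epsilon^2)$ examples suffice for the pair, and hence for the predictor. The saving in Corollary \ref{cor:sample} cannot be obtained from the VC dimension alone.

\begin{proposition}\label{prop:general}
For every $D$ there is a class $\cR$ of VC dimension at most $D$ such that every learner with $n\le D/4$ examples and the side information satisfies
\[
\sup_\mu\ \E\Big[\min_{r\in\cR}\Ld(\hat h,r)-\inf_{h\in\cH,\,r\in\cR}\Ld(h,r)\Big]\ \ge\ \frac{E_1}{2}-o(1)\qquad(D\to\infty).
\]
\end{proposition}

The construction is in Appendix \ref{app:general}.

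\section{Discussion}

The predictor does pay for the rejector. Without a bound on the rejector's capacity, a constant gap remains at every sample size. For arbitrary rejectors on $D$ points, any fixed accuracy costs a power of $D$ below one, and for the worst class of VC dimension $D$ it costs order $D$.

These results are statistical. We make no claim about the running time of the minimax learners or about the size of $C_k$, so Proposition \ref{prop:weights} is the part most directly usable in practice. We have not determined the irreducible gap when both $K\ge3$ and $J\ge2$, the limit of $kE_k^{XY}$, or the learning curve on $D$ points when the marginal is unknown.

\appendix

\section*{Notations}

We write $\Pi(f)=\int f\,d\Pi$. The constants $C$, $C_K$ and $C_k$ may change from line to line. By Assumption \ref{as:main} and the pigeonhole principle, we may name the labels so that there are an infinite set $\cX_0$ and classifiers $h^0,h^1\in\cH$ with $h^b=b$ on $\cX_0$. We use four standard facts.

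\begin{itemize}
\item[(F1)] If $\mathcal F$ is a class of indicators of VC dimension at most $d$, the points $x_i$ are fixed, and the variables $\xi_i$ are independent and centered, then
\[
\E\sup_{f\in\mathcal F}\Big|\sum_i\xi_if(x_i)\Big|\le C\sqrt{d\sum_i\E\xi_i^2}.
\]
This follows from symmetrization, Dudley's entropy integral and Jensen's inequality, using the uniform covering bound for VC classes under the measure with masses proportional to $\xi_i^2$ \cite{VW96}.
\item[(F2)] If the $\psi_i$ are $L$-Lipschitz for the Euclidean norm and the $\varepsilon$'s are independent random signs, then for any class of vector-valued functions,
$\E\sup_f\sum_i\varepsilon_i\psi_i(f(x_i))\le\sqrt2L\,\E\sup_f\sum_{i,j}\varepsilon_{ij}f_j(x_i)$ \cite{Mau16}.
\item[(F3)] Let a continuous function $f$ on a compact set be at uniform distance $E$ from the polynomials of degree at most $k$. Then there are probability measures $\Pi_+,\Pi_-$ on that set which agree on these polynomials and satisfy $\Pi_+(f)-\Pi_-(f)=2E$. This is Hahn--Banach duality; see \cite{LNS99,CL11}.
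\item[(F4)] A function on $[-1,1]$ with $L$-Lipschitz derivative is within $CL/N^2$ of a polynomial of degree at most $N$ (Jackson's theorem \cite{DL93}).
\end{itemize}

\section{Proof of Theorem \ref{thm:irreducible}}\label{app:irreducible}

Lemma \ref{lem:upper} turns a pointwise inequality into a learner, and Lemma \ref{lem:lower} turns a pair of priors into a lower bound. We then supply both ingredients in each case. Let $\Sigma$ be the simplex of distributions over labels, and write $z=(y,m)$ for an outcome.

\begin{lemma}\label{lem:upper}
For each label $j$, let $u_j(\sigma,z)$ be bounded by $C_K$ and $C_K$-Lipschitz in $\sigma\in\Sigma$. Suppose that for all $j,\sigma,\theta$ and $z$,
\[
\text{\rm(a)}\quad\phi_j(\theta)-\sum_i\sigma_i\phi_i(\theta)\le\E_{z'\sim\theta}\,u_j(\sigma,z'),
\qquad\qquad
\text{\rm(b)}\quad\sum_i\sigma_iu_i(\sigma,z)\le c.
\]
Then some learner has $\E\gap(\hat h)\le c+C_K\sqrt{d/n}$ for every $\mu$. It is blind if the $u_j$ do not depend on $m$.
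\end{lemma}

\begin{proof}
Let $\cH_S\subseteq\cH$ contain one classifier for each labeling of the sample realized by $\cH$. For a finitely supported distribution $\rho$ on $\cH$, let $\sigma_\rho(x)$ be the law of $h(x)$ under $h\sim\rho$. Define
\[
\hat U(\rho,h)=\frac1n\sum_{i=1}^nu_{h(x_i)}\big(\sigma_\rho(x_i),z_i\big),
\]
and let $U(\rho,h)$ be the corresponding expectation under $\mu$. By (b), $\E_{h\sim\rho}\hat U(\rho,h)\le c$.

Map each distribution $\rho$ on $\cH_S$ to the set of distributions on the maximizers of $\hat U(\rho,\cdot)$ in $\cH_S$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\hat\rho$. It satisfies $\sup_{h\in\cH}\hat U(\hat\rho,h)\le c$. The learner outputs $\hat h\sim\hat\rho$. By (a),
\[
\E_{\hat h\sim\hat\rho}\gap(\hat h)\le\sup_hU(\hat\rho,h)\le c+\sup_{\rho,h}\big(U(\rho,h)-\hat U(\rho,h)\big).
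\]

For fixed $z$, the summand $\sum_j\I_{h(x)=j}u_j(\sigma_\rho(x),z)$ is a $C_K$-Lipschitz function of the $2K$ numbers $\I_{h(x)=j}$ and $\sigma_\rho(x)_j$. As a function of $x$, each of these lies in the convex hull of a class of VC dimension at most $d$. Convex hulls do not increase Rademacher complexity. Symmetrization, (F2) and (F1) therefore bound the expectation of the last supremum by $C_K\sqrt{d/n}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\Pi_0,\Pi_1$ be probability measures on $\Theta$ with $\Pi_b(\phi_b-\phi_i)\ge c\ge0$ for $b\in\{0,1\}$ and all labels $i\ne b$. Let $\mu_X$ be uniform on $D$ points of $\cX_0$. Draw $b$ uniformly, and then draw $\theta(x)\sim\Pi_b$ independently at each point. There is a function $\zeta$ of $(b,\theta(\cdot))$ with $\E[\zeta\mid b]\le C_K\sqrt{d/D}$ such that
\begin{equation}\label{eq:lower}
V(h)-V(h^b)\ge c\,\mu_X(h\ne b)-\zeta\qquad\text{for all }h\in\cH.
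\end{equation}
Consequently, if the laws of a learner's input given $b=0$ and given $b=1$ are within $\tau$ in total variation, its expected gap is at least $c(1-\tau)/2-C_K\sqrt{d/D}$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:lower} equals $D^{-1}\sum_{i\ne b}\sum_x\I_{h(x)=i}\,(\phi_b-\phi_i)(\theta(x))$. Replacing each $(\phi_b-\phi_i)(\theta(x))$ by its mean gives at least $c\,\mu_X(h\ne b)$. Let $\zeta$ be the supremum over $h$ of the absolute error of this replacement, and apply (F1) for each $i$. For the last claim, note that $\Pr(\hat h(x)\ne b)\ge(1-\tau)/2$ at every $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irreducible}]
We treat the two directions in turn.

\medskip\noindent$\bullet$ \textbf{Lower bounds.} For each label $y$ fix a label $\bar y\ne y$. Let $[y,S]\in\Theta$ be the deterministic law in which the label is $y$, the experts in $S$ predict $y$, and the others predict $\bar y$. In the model of Lemma \ref{lem:lower}, the sampled instances are distinct with probability at least $1-n^2/D$. In that event, the outcomes are independent draws from the mean of $\Pi_b$. If this mean does not depend on $b$, then $\tau\le n^2/D$, and letting $D\to\infty$ gives the lower bound $c/2$. For blind learners, only the label marginal of the mean has to be independent of $b$.

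\emph{Blind learners.} Let $\Pi_b$ be uniform on $[b,\emptyset]$ and $[1-b,\{1\}]$. For $i\ne b$, the function $\phi_b-\phi_i$ is $1$ at the first point and $0$ at the second, so $c=1/2$. The label is uniform on $\{0,1\}$ for both values of $b$.

\emph{Two labels.} Consider the $2J+2$ laws $[y,S]$ with $|S|\le1$. Let $\Pi_b$ give mass $1/(2J+2)$ to each of $[b,\emptyset],[1-b,\{1\}],\dots,[1-b,\{J\}]$, and mass $1/2$ to the average of the other $J+1$ laws. Its mean is the average of all $2J+2$ laws. The function $\phi_b-\phi_{1-b}$ is $1$ at $[b,\emptyset]$ and $0$ at each $[1-b,\{l\}]$. At the last atom we have $\eta_b=J/(J+1)$ and $\eta_{1-b}=a=1/(J+1)$. Hence
\[
c=\frac1{2(J+1)}+\frac12\cdot\frac{J-1}{J+1}=\frac{J}{2(J+1)}.
\]

\emph{At least three labels and one expert.} Let $\Pi_b$ give mass $1/3$ to $[b,\emptyset]$ and mass $2/3$ to $\frac12[1-b,\emptyset]+\frac12[2,\{1\}]$. Its mean does not depend on $b$. At the second atom all the $\phi_i$ equal $1/2$, so $c=1/3$.

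\medskip\noindent$\bullet$ \textbf{Upper bounds.} We apply Lemma \ref{lem:upper}. The left side of (a) equals $\sum_{i\ne j}\sigma_i(\phi_j-\phi_i)$.

\emph{Blind learners.} Take $u_j=(1-\sigma_j)\I_{y=j}$. Condition (a) holds because $\phi_j\le a+\eta_j$ and $\phi_i\ge a$. The sum in (b) is $\sigma_y(1-\sigma_y)\le1/4$.

\emph{Two labels.} Put $E=J/(2J+2)$. Let $w(z)=(2y-1)(1-E)$ if all experts are wrong, and $w(z)=(2y-1)E$ otherwise. We claim that
\begin{equation}\label{eq:linear}
|g(\theta)-\E_\theta w|\le E\qquad\text{for all }\theta\in\Theta.
\end{equation}
Let $A_y$ be the probability that $Y=y$ and all experts are wrong, and let $B_y=\eta_y-A_y$. Then $(B_0+B_1)/J\le a\le B_0+B_1$, and
\[
E+\E_\theta w=A_1+\frac{JB_1-A_0}{J+1}.
\]
If $\eta_1\ge a$, then
\[
g=\eta_1-\max\{\eta_0,a\}\le\eta_1-\frac{\eta_0+Ja}{J+1}\le A_1+B_1-\frac{A_0+B_1}{J+1}=E+\E_\theta w.
\]
If $\eta_1<a$, then
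\[
g=-(\eta_0-a)_+\le\frac{a-\eta_0}{J+1}\le\frac{B_1-A_0}{J+1}\le E+\E_\theta w.
\]
Exchanging the names of the labels negates both $g$ and $w$, which proves \eqref{eq:linear}. Now take $u_1=\sigma_0(E+w)$ and $u_0=\sigma_1(E-w)$. Condition (a) follows from \eqref{eq:linear}, and the sum in (b) is $2\sigma_0\sigma_1E\le E/2$.

\emph{At least three labels and one expert.} Let $P_j=\I_{y=j\ne m}$ and $Q_j=\I_{m=y\ne j}$, with means $p_j$ and $q_j$ under $\theta$. Then $\phi_j=a+(p_j-q_j)_+$. Put $\kappa_i=\sigma_i(1-\sigma_i)$ and $\lambda_i=1-1/\max\{1,6\kappa_i\}$. Each $\lambda_i$ is Lipschitz in $\sigma$ and lies in $[0,1]$. Take
\[
u_j=(1-\sigma_j)P_j-\sum_{i\ne j}\sigma_i\lambda_i(P_i-Q_i).
\]
Condition (a) holds because $(p_j-q_j)_+\le p_j$ and $(p_i-q_i)_+\ge\lambda_i(p_i-q_i)$. Since $\kappa_i\lambda_i=(\kappa_i-\frac16)_+$, we have
\[
\sum_j\sigma_ju_j=\sum_i\min\{\kappa_i,\tfrac16\}P_i+\sum_i(\kappa_i-\tfrac16)_+Q_i.
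\]
If $m\ne y$, exactly one $P_i$ is nonzero and all the $Q_i$ vanish, so this is at most $1/6$. If $m=y$, it is at most $\sum_i(\kappa_i-\frac16)_+$. Suppose that $s$ terms of this sum are positive. Each is at most $1/12$, which settles the case $s\le2$. For $s\ge3$, let $S\le1$ be the total $\sigma$-mass of these labels. By Cauchy--Schwarz, the sum is at most
\[
S-\frac{S^2}s-\frac s6\le1-\frac1s-\frac s6=\frac16-\frac{(s-2)(s-3)}{6s}\le\frac16 .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:weights}}\label{app:weights}

The classifier $h_\alpha$ maximizes $\E[h(X)\ell(\theta(X))]$, where $\ell=(\theta_{10}-\alpha\theta_{00})-(\theta_{01}-\alpha\theta_{11})$. Put $c=\max\{\alpha,(1-\alpha)/2\}$ and $\lambda=1/(1+c)$. The value claimed in the proposition is $\lambda c=1-\lambda$.

\medskip\noindent$\bullet$ \textbf{Upper bound.} For $s,t\ge0$ we have
\[
|(s-t)_+-\lambda(s-\alpha t)|\le\lambda c\,(s+t).
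\]
By homogeneity and piecewise linearity, it suffices to check this at $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. There the left side is $1-\lambda$, $\lambda\alpha$ and $\lambda(1-\alpha)/2$ respectively. Applying the inequality to both terms of \eqref{eq:g} gives $|g-\lambda\ell|\le\lambda c$. By \eqref{eq:diff}, every $h\in\cH$ then satisfies
\[
V(h_\alpha)-V(h)\le\lambda\E[(h-h_\alpha)\ell]+\lambda c\le\lambda c.
\]

\noindent$\bullet$ \textbf{Lower bound.} The law with $\theta_{00}=1$ and the law with $\theta_{01}=\theta_{11}=\frac12$ both have $g=0$, and one of them has $\ell=-c$. Put that law at a point of mass $1-q$. At a second point, of mass $q$, put the law with $\theta_{10}=1$, for which $g=\ell=1$. Let $\cH$ consist of the two constants. For every $q<\lambda c$ we have $\E\ell<0$, so $h_\alpha$ is the constant $0$ and its gap is $q$. \qed

\section{Proof of Theorem \ref{thm:stairs}}\label{app:stairs}

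\begin{lemma}\label{lem:slice}
Let $e=\theta_{10}+\theta_{01}$ and $f_\eta(e)=\min\{\eta,e\}-\min\{1-\eta,e\}$. The distance from $g$ to $\mathcal P_k$ on $\Theta_\eta$ equals the distance from $f_\eta$ to the polynomials of degree at most $k$ on $[0,1]$. It is attained by a polynomial in $e$ whose coefficients are bounded by $C_k$.
\end{lemma}

\begin{proof}
On $\Theta_\eta$ we have $g=f_\eta(e)$, which gives one inequality. For the other, restrict to the laws under which the expert's error is independent of $Y$. They form a segment in $\Theta_\eta$ that is affinely parametrized by $e\in[0,1]$. A best approximation of $f_\eta$ is bounded by $2$ on $[0,1]$, so its coefficients are bounded in terms of $k$ alone.
\end{proof}

\noindent$\bullet$ \textbf{Lower bound.} Let $S=\Theta$ if the learner is given $\mu_X$, and let $S=\Theta_\eta$ for an arbitrary $\eta$ if it is given $\mu_{XY}$. Let $E\le1$ be the distance from $g$ to $\mathcal P_k$ on $S$, and take $\Pi_\pm$ from (F3). Let $\Phi$ be the linear map of $\Theta$ that flips both $Y$ and $M$, so that $g\circ\Phi=-g$. Define
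\begin{equation}\label{eq:priors}
\Pi_1=\tfrac12\Pi_++\tfrac12\Phi_*\Pi_-,\qquad\Pi_0=\tfrac12\Pi_-+\tfrac12\Phi_*\Pi_+.
\end{equation}
Then $\Pi_1(g)=E=-\Pi_0(g)$, so Lemma \ref{lem:lower} applies with $c=E$.

At each point, a fair coin selects the first or the second component of \eqref{eq:priors}. Reveal all these coins to the learner. They are independent of $b$, and they determine $\mu_{XY}$ when $S=\Theta_\eta$. Condition on the coins and on $x_1,\dots,x_n$. The outcomes at different points are then independent given $b$. At a point sampled $j$ times, the probability of a given sequence of outcomes is the integral of a monomial of degree $j$. For $j\le k$, this does not depend on $b$. Hence $\tau$ is at most the probability that some point is sampled $k+1$ times or more, which is at most $n^{k+1}/D^k$. Lemma \ref{lem:lower} gives the bound, after taking the supremum over $\eta$ in the second case.

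\medskip\noindent$\bullet$ \textbf{Upper bound.} From its side information, the learner can choose for each $x$ a polynomial $p_x\in\mathcal P_k$, with coefficients bounded by $C_k$, such that $|g(\theta(x))-p_x(\theta(x))|\le E_k$. Given $\mu_X$, one polynomial serves all points. Given $\mu_{XY}$, use Lemma \ref{lem:slice}. Write $\mu_x$ for the mass of $x$, and call $x$ \emph{heavy} if $\mu_x\ge t/D$. The other points have total mass at most $t$.

\emph{Step (i): estimation.} The learner draws $n'\sim\mathrm{Poisson}(n/2)$ and uses the first $n'$ examples. By Chebyshev's inequality, $n'>n$ has probability at most $2/n$. Since gaps are at most $1$, we may analyze the learner as if $n'$ examples were always available, at a cost of $2/n$.

The counts $N_{x,z}$ of outcome $z$ at point $x$ are then independent Poisson variables with means $\lambda_x\theta_z(x)$, where $\lambda_x=n\mu_x/2$. A Poisson variable $N$ with mean $\nu$ has falling factorials satisfying
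\[
\E(N)_j=\nu^j,\qquad\E\big[(N)_j^2\big]=\sum_{i=0}^j\binom ji^2i!\,\nu^{2j-i}.
\]
Thus $\prod_z\lambda_x^{-j_z}(N_{x,z})_{j_z}$ is an unbiased estimator of $\prod_z\theta_z(x)^{j_z}$. When $\sum_zj_z\le k$, its variance is at most $C_k\sum_{i=1}^k\lambda_x^{-i}$. For heavy $x$, we obtain independent unbiased estimators $\hat p_x$ of $p_x(\theta(x))$, with variance at most $C_k(\lambda_x^{-1}+\lambda_x^{-k})$. Set $\hat p_x=0$ elsewhere, and let
\[
Z=\sup_{h\in\cH}\Big|\sum_{x\text{ heavy}}\mu_xh(x)\big(\hat p_x-p_x(\theta(x))\big)\Big|.
\]
By (F1) and the bound $\mu_x\ge t/D$,
\begin{equation}\label{eq:Z}
(\E Z)^2\le C_kd\sum_{x\text{ heavy}}\mu_x\Big(\frac1n+\frac{\mu_x^{1-k}}{n^k}\Big)\le C_kd\Big(\frac1n+\frac{(D/t)^{k-1}}{n^k}\Big).
\end{equation}

\emph{Step (ii): selection.} On the finitely many restrictions of $\cH$ to the support, consider the game
\[
\hat U(h,h')=\sum_x\mu_x\Big[(h'(x)-h(x))\hat p_x+E_k\I_{h(x)\ne h'(x)}\Big].
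\]
If $h$ and $h'$ are independent with the same distribution, the first term has mean zero and $\Pr(h(x)\ne h'(x))\le1/2$. So every mixed strategy for $h'$ has a response with payoff at most $E_k/2$. By the minimax theorem, some $\hat\rho$ satisfies $\E_{h\sim\hat\rho}\hat U(h,h')\le E_k/2$ for all $h'$. The learner outputs $\hat h\sim\hat\rho$. By \eqref{eq:diff} and $|g|\le1$,
\[
V(h)-V(h')\le\hat U(h,h')+t+2Z\qquad\text{for all }h,h'\in\cH.
\]
Hence $\E\gap(\hat h)\le E_k/2+t+2\E Z+2/n$, and \eqref{eq:Z} finishes the proof. \qed

\section{Proof of Theorem \ref{thm:heights}}\label{app:heights}

We begin with an approximation of $|t|$ that has the optimal error near the origin and a negligible error elsewhere. A \emph{cutoff of width} $\delta\in(0,1)$ is a smooth even function $\chi:[-1,1]\to[0,1]$ that equals $1$ near $0$ and vanishes for $|t|\ge\delta$. In this appendix $N=2k$ and $m=\lceil N^{3/4}\rceil$, so that $m=o(N)$ and $m^{-2}=o(1/N)$. Let $Q_j$ be the best approximation of $|t|$ of degree at most $j$; it is even. By (F4), there is an even polynomial $\chi_m$ of degree at most $m$ within $O(m^{-2})$ of $\chi$.

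\begin{lemma}\label{lem:local}
For every cutoff $\chi$ there are even polynomials $P$ of degree at most $N-m$ such that, uniformly on $[-1,1]$ as $N\to\infty$,
\[
\big|P(t)-|t|\big|\le\chi(t)\frac{\beta}{N}+o(1/N).
\]
\end{lemma}

\begin{proof}
The function $(1-\chi(t))|t|$ is smooth, so it is within $O(m^{-2})$ of an even polynomial $\psi_m$ of degree at most $m$. Take $P=\chi_mQ_{N-2m}+\psi_m$. Then $P-|t|=\chi\cdot(Q_{N-2m}-|t|)+O(m^{-2})$, and $\beta_{N-2m}=(\beta+o(1))/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heights}]
By \eqref{eq:g}, $g$ differs by a linear function from $G=\frac12(|g_1|-|g_0|)$, so we may approximate $G$ instead. Map the unit sphere of $\mathbb R^4$ onto $\Theta$ by
\[
\theta_{10}=\tfrac12(v_1+v_2)^2,\quad\theta_{00}=\tfrac12(v_1-v_2)^2,\quad\theta_{01}=\tfrac12(v_3+v_4)^2,\quad\theta_{11}=\tfrac12(v_3-v_4)^2.
\]
Then $g_1=2v_1v_2$, $g_0=2v_3v_4$ and $G=|v_1v_2|-|v_3v_4|$. Steps (i) and (ii) establish the limit, and steps (iii) and (iv) give the remaining claims.

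\medskip\noindent$\bullet$ \textbf{Step (i): $\limsup kE_k^X\le\beta/\sqrt2$.} Take $P$ from Lemma \ref{lem:local} for a cutoff of width $\delta$, and put
\[
T(s,t)=P(s)Q_m(t)+Q_m(s)P(t)-Q_m(s)Q_m(t).
\]
For large $N$, its total degree is at most $N$. Both $P$ and $Q_m$ are within $O(1/m)$ of the absolute value, so expanding the products gives
\[
T(s,t)-|st|=(P(s)-|s|)\,|t|+|s|\,(P(t)-|t|)+O(m^{-2}).
\]
If $\chi(s)$ and $\chi(t)$ are both nonzero, then $|s|,|t|\le\delta$. So in all cases $\chi(s)|t|+\chi(t)|s|\le\sqrt{s^2+t^2}+\delta$. On the sphere, $\sqrt{v_1^2+v_2^2}+\sqrt{v_3^2+v_4^2}\le\sqrt2$. Therefore
\[
\big|T(v_1,v_2)-T(v_3,v_4)-G\big|\le(\sqrt2+2\delta)\frac\beta N+o(1/N).
\]

Now $T(v_1,v_2)$ is a symmetric polynomial of degree at most $k$ in $v_1^2$ and $v_2^2$. It is thus a linear combination of the terms
\[
(v_1^2+v_2^2)^i(v_1^2v_2^2)^j=(\theta_{10}+\theta_{00})^i(g_1/2)^{2j},\qquad i+2j\le k,
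\]
and so it belongs to $\mathcal P_k$. The same holds for $T(v_3,v_4)$. Since $N=2k$ and $\delta$ is arbitrary, the claim follows.

\medskip\noindent$\bullet$ \textbf{Step (ii): $\liminf kE_k^X\ge\beta/\sqrt2$.} We move the problem to a square and test it against product measures. The idea that the errors in two separate variables add is from \cite{NS63}.

A best approximation of $G$ gives a polynomial $F(v)$ of degree at most $N$ that is within $E_k^X$ of $G$ on the sphere. After averaging over sign changes of the coordinates, $F$ is a polynomial of degree at most $k$ in $v_1^2,\dots,v_4^2$. For $(s,t)\in[-1,1]^2$, substitute
\[
v_2^2=s^2,\qquad v_4^2=(1-s^2)t^2,\qquad v_1^2=v_3^2=\tfrac12(1-s^2)(1-t^2).
\]
These four numbers sum to $1$. The polynomial $F$ now has degree at most $N$ in each of $s$ and $t$, while
\[
G=\sqrt{\tfrac12(1-s^2)(1-t^2)}\,\Big(|s|-\sqrt{1-s^2}\,|t|\Big).
\]
Fix a cutoff $\chi$ of width $1/2$, and put $G^*=\chi(s)\chi(t)G$ and $F^*=\chi_m(s)\chi_m(t)F$. Then $F^*$ has degree at most $N+m$ in each variable, and $\|F^*-G^*\|_\infty\le E_k^X+o(1/N)$. Also,
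\[
G^*=A(s,t)|s|-B(s,t)|t|,
\]
where $A$ and $B$ are smooth on the square, do not depend on $N$, and satisfy $A(0,0)=B(0,0)=1/\sqrt2$.

Apply (F3) to the absolute value on $[-1,1]$ in degree $N+m$. Call the resulting measures $\pi_\pm$, and let $\nu=\pi_+-\pi_-$ and $\bar\pi=(\pi_++\pi_-)/2$. Then $\nu(|\cdot|)=(2\beta+o(1))/N$. For any cutoff $\chi'$, with $P$ as in Lemma \ref{lem:local},
\[
\nu(|\cdot|)=\nu(|\cdot|-P)\le2\bar\pi(\chi')\frac\beta N+o(1/N).
\]
Hence $\bar\pi(\chi')\to1$ for every cutoff, so $\bar\pi$ converges weakly to the point mass at $0$.

The signed measure
\[
\Lambda=\pi_+\otimes\pi_--\pi_-\otimes\pi_+=\nu\otimes\bar\pi-\bar\pi\otimes\nu
\]
has total variation norm at most $2$ and annihilates $F^*$. The function $s\mapsto G^*(s,t)-A(0,t)|s|$ is a smooth multiple of $s|s|$ plus a smooth function. It therefore has a Lipschitz derivative, uniformly in $t$, and by (F4) its $\nu$-integral is $O(N^{-2})$. The same holds for $t\mapsto G^*(s,t)+B(s,0)|t|$. It follows that
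\[
2E_k^X+o(1/N)\ge\Lambda(G^*)=\nu(|\cdot|)\big[\bar\pi(A(0,\cdot))+\bar\pi(B(\cdot,0))\big]+O(N^{-2})=\frac{2\sqrt2\,\beta+o(1)}{N}.
\]
Since $N=2k$, this is the claim.

\medskip\noindent$\bullet$ \textbf{Step (iii): degrees one and two.} Inequality \eqref{eq:linear} with $J=1$ gives $E_1^X\le1/4$. The corresponding priors in Appendix \ref{app:irreducible} have equal means and satisfy $\Pi_1(g)-\Pi_0(g)=1/2$. Hence $E_1^X=1/4$.

For degree two, use the affine coordinates $(g_1,g_0,\omega)$, where $\omega=2\Pr_\theta(M=0)-1$. The simplex is described by $|g_1|\le(1+\omega)/2$ and $|g_0|\le(1-\omega)/2$. The function $2G$ is even in $g_1$ and in $g_0$, and it changes sign under $(g_1,g_0,\omega)\mapsto(g_0,g_1,-\omega)$. Averaging over these symmetries, we may assume that the error of a quadratic approximation of $2G$ has the form
\[
R=|g_1|-|g_0|-\lambda\omega-\gamma(g_1^2-g_0^2).
\]
For $s=\sqrt2-1$, the points $(s,0,s^2)$ and $(1,0,1)$ lie in the simplex, and $R(s,0,s^2)-s^2R(1,0,1)=s-s^2$. Thus
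\[
\|R\|_\infty\ge\frac{s-s^2}{1+s^2}=\frac{\sqrt2-1}2.
\]
Conversely, take $\lambda=0$ and $\gamma=(1+\sqrt2)/2$. Then $R$ is convex in $|g_0|\in[0,1-|g_1|]$. At the two endpoints, it is at most $1/(4\gamma)$ and $\gamma-1$ respectively, and both numbers equal $(\sqrt2-1)/2$. By antisymmetry, the same bound holds for $-R$. Hence $E_2^X=(\sqrt2-1)/4$.

\medskip\noindent$\bullet$ \textbf{Step (iv): known $\mu_{XY}$.} We use Lemma \ref{lem:slice}. By symmetry, assume that $c=2\eta-1\ge0$. In the variable $t=2e-1\in[-1,1]$,
\[
f_\eta=\frac c2+\frac14\big(|t+c|-|t-c|\big).
\]
The nonconstant part is odd, so its best approximation in degree one or two has the form $\lambda t/2$. The error is $\frac12\max\{c|1-\lambda|,|\lambda-c|\}$. Its minimum is $\frac{c(1-c)}{2(1+c)}$, attained at $\lambda=2c/(1+c)$. This is largest at $c=\sqrt2-1$, where it equals $\frac32-\sqrt2$.

For general $k$, the inequality $E_k^{XY}\le E_k^X$ is immediate. For $c=1/3$ and $t\in[-\frac13,1]$, the function $f_\eta$ differs from $-\frac14|t-\frac13|$ by an affine function. This interval has center $1/3$ and half-length $2/3$, so $E_k^{XY}\ge\frac14\cdot\frac23\,\beta_k=\beta_k/6$.
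\end{proof}

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

Take the priors \eqref{eq:priors} with $k=1$, using the maximizing $\eta$ if $\mu_{XY}$ is given. Let $\mu_X$ be uniform on $2^D$ points of $\cX_0$. Toss the coins that select the components of \eqref{eq:priors} once and for all. Given these coins, draw for each $b\in\{0,1\}$ a list of $m=2^{D-1}$ independent functions $\theta^{b,1}(\cdot),\dots,\theta^{b,m}(\cdot)$ as in Lemma \ref{lem:lower}. The resulting $2m$ distributions share the same side information. Let $r^{b,i}$ be the best rejector for $h^b$ under $\theta^{b,i}$, and let $\cR$ consist of these rejectors. It has at most $2^D$ members, so its VC dimension is at most $D$.

Fix the lists, and let the true distribution have a uniform index $(b,i)$. Let $Q_b$ be the law of the sample given $b$. The quantity inside the expectation in the proposition is at least $V(\hat h)-V(h^b)$. By \eqref{eq:lower}, every learner, even one that knows the lists, therefore incurs on average at least
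\begin{equation}\label{eq:lists}
\frac{E_1}2\big(1-\mathrm{TV}(Q_0,Q_1)\big)-\frac1{2m}\sum_{b,i}\zeta^{b,i}.
\end{equation}

We now average over the coins and the lists, taking $n=\lfloor D/4\rfloor$ without loss of generality. The last term of \eqref{eq:lists} has mean at most $C\sqrt{d/2^D}$. The sampled instances are distinct except with probability $n^2/2^D$. Condition on the coins and on distinct instances. For each of the $4^n$ outcome sequences $z$, its probability under $Q_b$ is an average of $m$ independent variables in $[0,1]$. Their common mean $q(z)$ does not depend on $b$, and each has variance at most $q(z)$. By Cauchy--Schwarz,
\[
\E\,\mathrm{TV}(Q_0,Q_1)\le\frac{n^2}{2^D}+\E\sum_z\sqrt{\frac{q(z)}m}\le\frac{n^2}{2^D}+\frac{2^n}{\sqrt m}=o(1).
\]
Hence some choice of the coins and lists makes \eqref{eq:lists} at least $E_1/2-o(1)$. \qed

\end{document}
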